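\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\area}{area}
\DeclareMathOperator{\polylog}{polylog}

\title{The size of near-optimal Earth Mover's plans between geometric objects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An approximation algorithm for the Earth Mover's Distance between two continuous objects typically returns a list of shipments, each of which takes mass from one region and spreads it over another. We ask how long this list must be if its cost is to be within $\eps$ of the optimum.

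We show that for \emph{every} two distinct unions of simplices of equal volume in $\R^d$, $d\ge2$, the answer is $\Theta(\eps^{-(d-1)/2})$. The best earlier bound we know of is $O(\eps^{-d})$. In the plane we give an algorithm whose running time almost matches this size. For $n$ triangles whose edges lie in a connected network of length $L$, it computes the distance and a transport plan to within $\eps$ in $O(n\log n)+(L^{3/2}/\sqrt{\eps})^{1+o(1)}$ time. The previous algorithm for triangles solves a transport problem on $O(\eps^{-4})$ cells.
\end{abstract}

\section{Introduction}
The earth mover's distance (EMD) compares two shapes by the least work needed to turn one into the other, and is a standard tool in image retrieval and shape matching~\cite{rubner}. For shapes $P$ and $S$ of the same mass, it is
\[
 d_e(P,S)=\min_\eta\int |x-z|\dd\eta(x,z),
\]
where $\eta$ ranges over all plans that transport the mass of $P$ to that of $S$.

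Van Kreveld, Staals, Vaxman and Vermeulen~\cite{source} gave approximation algorithms for the case where $P$ and $S$ consist of segments, triangles or simplices. Their algorithms return a plan as well as a cost. They cut the input into cells, solve a transport problem on one point per cell, and read each arc of the solution as a \emph{shipment}: some mass is taken evenly from one cell and spread evenly over another. For two fixed sets of triangles and error $\eps$, they use $O(\eps^{-4})$ cells.

This suggests a question that does not depend on any algorithm: how many shipments does a good plan need, if we may choose the regions freely? We show that in $\R^d$ the answer is $\Theta(\eps^{-(d-1)/2})$ (Section~\ref{sec:simplices}). There is no logarithmic gap between the bounds, and the exponent is the same for all pairs $P\neq S$. Two observations explain it. First, all mass that leaves $P$ crosses the $(d-1)$-dimensional boundary of $P$. Second, pulling the middle of a long path sideways by $w$ lengthens it by only about $w^2$. We therefore use one shipment for each boundary patch of width $\sqrt\eps$. The second observation fails for paths that start or end near their patch, and we have to show that such paths carry little mass.

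In the plane, we can also find such a plan in $\eps^{-1/2-o(1)}$ time (Section~\ref{sec:triangles}). By the lower bound, no algorithm that lists shipments has a smaller exponent. This time does not suffice to look at a grid of spacing $\sqrt\eps$, so we use long thin tiles that follow the direction of transport. As that direction is unknown, we alternate between cutting tiles along the current dual solution and using the tiles to improve it. Table~\ref{tab:results} compares our bounds with earlier ones.

\begin{table}[!b]
\centering
\begin{tabular}{llll}
\toprule
Objects & Size & Running time & Reference\\
\midrule
Simplices in $\R^d$ & $O(\eps^{-d})$ & -- & \cite{scetbon}\\
Simplices in $\R^d$ & $\Theta(\eps^{-(d-1)/2})$ & -- & Theorems~\ref{thm:upper} and~\ref{thm:lower}\\
Triangles & $O(\eps^{-4})$ cells & $\eps^{-c}\polylog\frac1\eps$, $c\ge4$ & \cite{source}\\
Triangles & $\eps^{-1/2}\polylog\frac1\eps$ & $\eps^{-1/2-o(1)}$ & Theorem~\ref{thm:algorithm}\\
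\bottomrule
\end{tabular}
\caption{Dependence on $\eps$ for fixed $P\ne S$. For a fixed input, additive and relative errors differ only by a constant factor. The theorems give the dependence on the input.}
\label{tab:results}
\end{table}

\section{Related work}
The EMD between weighted point sets can be $(1+\eps)$-approximated in near-linear time~\cite{foxlu}. When only one side consists of points, Agarwal et al.~\cite{agarwal} give a near-linear approximation scheme, and also an algorithm that is polynomial in the number of points and in $\log(1/\eps)$. In that setting, one shipment per point is always enough. For two continuous sides, the closest algorithm is the one in~\cite{source}. For the squared distance, Jacobs and Phillips~\cite{jacobs} show that rounding positive $\alpha$-H\"older densities to a grid of spacing $h$ causes an error of $O(h^{1+\alpha})$, where $\alpha<1$.

In statistics, the number of shipments is known as the \emph{transport rank} of a plan; it was introduced by Forrow et al.~\cite{forrow}. Scetbon and Cuturi~\cite{scetbon} prove that rank $K$ gives error $O(K^{-1/d})$ for any Lipschitz cost that admits an optimal map. We obtain the tight rate $K^{-2/(d-1)}$ for the EMD between solids. We do not count mass that stays in place, so our notion of size equals the transport rank when $P$ and $S$ have disjoint interiors. The picture of a plan that is free along the direction of transport and has width $\sqrt\eps$ across it also appears in the entropic regularisation of the EMD~\cite{aryan}.

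We borrow several ideas. Portals are due to Arora~\cite{arora}, and a spacing of $\sqrt\eps$ is familiar from the approximation of convex bodies~\cite{dudley} and of shortest paths~\cite{ams}. Lemma~\ref{lem:parallel} is a standard fact about transport rays; see Caffarelli et al.~\cite{cfm}. Lemma~\ref{lem:blocks} adapts Thorup's use of directed paths as separators~\cite{thorup}. Solving a constant-factor approximation of a residual problem over and over is known as iterative refinement; see e.g.~\cite{adil}.

\section{Preliminaries}
A \emph{solid} is a finite union of closed $d$-dimensional simplices in $\R^d$ with disjoint interiors, carrying mass of density one. The dimension $d\ge2$ is a constant, and distances are Euclidean. Let $P$ and $S$ be solids of equal volume; they may overlap. A \emph{plan} is a measure $\eta$ on pairs $(x,z)$ whose marginals are the volume measures of $P$ and $S$. We write $|\eta|$ for its cost and $\eta^*$ for an optimal plan, and call $|\eta|-|\eta^*|$ the \emph{excess} of $\eta$.

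A \emph{shipment} is a product measure $(\alpha\otimes\beta)/m$, where $\alpha$ and $\beta$ are measures of the same mass $m>0$. It collects $\alpha$, mixes it, and delivers it as $\beta$. A plan has \emph{size} at most $K$ if it is the sum of $K$ shipments and a measure on the pairs $(x,x)$.

We use Kantorovich--Rubinstein duality~\cite{villani}: the EMD between compactly supported measures $\mu$ and $\nu$ of equal mass is the maximum of $\int u\dd\nu-\int u\dd\mu$ over all $1$-Lipschitz functions $u$ on $\R^d$. It therefore depends only on $\nu-\mu$, so we can take $\eta^*$ to leave $P\cap S$ in place and to move $P\setminus S$ to $S\setminus P$. If $u$ is a maximiser for $P$ and $S$, the excess of any plan $\eta$ is
\begin{equation}\label{eq:excess}
 \int\bigl(|x-z|-u(z)+u(x)\bigr)\dd\eta(x,z).
\end{equation}
The integrand is non-negative. We call the directed segment $xz$ \emph{tight} if the integrand is zero, in which case $u$ increases at unit speed along it. Almost all segments used by $\eta^*$ are tight.

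We need three elementary estimates.

\begin{lemma}\label{lem:detour}
Let $p$ lie on the segment $xz$, at distance at least $a>0$ from both ends. Then $|x-q|+|q-z|\le|x-z|+|p-q|^2/a$ for every point $q$.
\end{lemma}
\begin{proof}
For $v\ne0$ we have $|v+k|\le\frac{|v|^2+|v+k|^2}{2|v|}=|v|+\frac{v\cdot k}{|v|}+\frac{|k|^2}{2|v|}$. Take $k=q-p$, and add the inequalities for $v=p-x$ and $v=p-z$. The linear terms cancel.
\end{proof}

\begin{lemma}\label{lem:bend}
Let $e$ be a unit vector, $a>0$ and $v\ne0$. Let $t=v\cdot e$, and let $h$ be the distance from $v$ to the line spanned by $e$. Then
\[
 |v|+a-|v+ae|\ \ge\ \frac{a(|v|-t)}{|v|+a}\qquad\text{and}\qquad h^2\le2|v|(|v|-t).
\]
\end{lemma}
\begin{proof}
For the first inequality, divide $(|v|+a)^2-|v+ae|^2=2a(|v|-t)$ by $|v|+a+|v+ae|\le2(|v|+a)$. The second follows from $h^2=(|v|+t)(|v|-t)$.
\end{proof}

\begin{lemma}\label{lem:parallel}
If two tight segments of length $2a$ have midpoints $p,p'$ and unit directions $e,e'$, then $|e-e'|\le|p-p'|/a$.
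\end{lemma}
\begin{proof}
Let $v=p-p'$. By tightness and the Lipschitz property,
\begin{align*}
4a&=\bigl(u(p+ae)-u(p'-ae')\bigr)+\bigl(u(p'+ae')-u(p-ae)\bigr)\\
&\le|a(e+e')+v|+|a(e+e')-v|\ \le\ 2\sqrt{a^2|e+e'|^2+|v|^2}.
\end{align*}
Now square both sides and use $|e+e'|^2=4-|e-e'|^2$.
\end{proof}

\section{Simplices to simplices}\label{sec:simplices}
In this section we determine the smallest size of a plan with excess at most $\eps$.

\subsection{Upper bound}
We cover the boundary of $P$ by balls of radius $w$, and assign each segment used by $\eta^*$ to a ball that it meets. We then replace everything assigned to one ball by a single shipment. The loss per ball turns out to depend neither on how much mass passes through it, nor on how far that mass travels.

\begin{lemma}\label{lem:pinhole}
Let $\gamma$ be a measure of mass $m>0$ on tight segments $xz$ that all meet one ball of radius $w$. Suppose that its marginals $\alpha$ and $\beta$ have bounded support and density at most one. Then the shipment $(\alpha\otimes\beta)/m$ costs at most $|\gamma|+O(w^{d+1})$.
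\end{lemma}
\begin{proof}
Scaling lengths by $1/w$ and masses by $1/w^d$, we may assume that $w=1$. For a segment $R=xz$, let $p(R)$ be its point closest to the centre of the ball, and let
\[
 \ell(R)=\max\bigl\{1,\ \min\{|x-p(R)|,\,|z-p(R)|\}\bigr\}.
\]
Any two of the points $p(R)$ are within distance $2$ of each other. We first show that
\begin{equation}\label{eq:short}
 \gamma\{R:\ell(R)\le t\}=O(t)\qquad\text{for all }t\ge1.
\end{equation}
A segment with $\ell(R)\le2$ has an end within distance $3$ of the centre. By the bound on the densities, these segments have mass $O(1)$. Next let $a\ge2$, consider the segments with $a<\ell(R)\le2a$, and fix one of them, $R'$, with direction $e'$. Any other such segment $R$, with direction $e$, has $|e-e'|\le2/a$ by Lemma~\ref{lem:parallel}. One end of $R$ has the form $p(R)+\lambda e$ with $|\lambda|\le2a$, and this end is within distance $6$ of $p(R')+\lambda e'$. So all these segments have an end in the $6$-neighbourhood of one segment of length $4a$. That set has volume $O(a)$, and hence their mass is $O(a)$. Summing over the powers of two $a<t$ gives~\eqref{eq:short}.

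We next bound the cost of exchanging the destinations of $R=xz$ and $R'=x'z'$, which is
\[
 X(R,R')=|x-z'|+|x'-z|-|x-z|-|x'-z'|.
\]
Sending both new segments through $p=p(R)$ shows that $X(R,R')\le|x'-p|+|p-z'|-|x'-z'|$. As $|p-p(R')|\le2$, this is at most $4/\ell(R')$: use the triangle inequality if $\ell(R')=1$, and Lemma~\ref{lem:detour} otherwise. By symmetry, $X(R,R')\le4/\max\{\ell(R),\ell(R')\}$.

The cost of the shipment minus the cost of $\gamma$ is therefore
\[
 \frac1{2m}\iint X(R,R')\dd\gamma(R)\dd\gamma(R')\ \le\ \frac1m\int\frac{4\,\gamma\{R:\ell(R)\le\ell(R')\}}{\ell(R')}\dd\gamma(R'),
\]
which is $O(1)$ by~\eqref{eq:short}.
\end{proof}

\begin{theorem}\label{thm:upper}
If the boundary of $P$ can be covered by $K$ balls of radius $w$, there is a plan of size at most $K$ and excess $O(Kw^{d+1})$. In particular, if $P$ has surface area $A$, then for all sufficiently small $\eps$ there is a plan of excess at most $\eps$ and size $O(A^{(d+1)/2}\eps^{-(d-1)/2})$.
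\end{theorem}
\begin{proof}
Every segment from $P\setminus S$ to $S\setminus P$ meets the boundary of $P$. Number the balls, split the moving part of $\eta^*$ according to the lowest-numbered ball that each segment meets, and apply Lemma~\ref{lem:pinhole} to each part. For small $w$ we can take $K=O(A/w^{d-1})$, which gives excess $O(Aw^2)$. Now choose $w$ to be a small multiple of $\sqrt{\eps/A}$.
\end{proof}

Note that this bound does not depend on $S$.

\subsection{Lower bound}
To match Theorem~\ref{thm:upper}, we show that a fixed part of $S$ can only be supplied cheaply by shipments that collect their mass close to a line.

\begin{theorem}\label{thm:lower}
Suppose that $P\ne S$. Let $S\setminus P$ contain a ball of radius $3a$, and let $D$ be the diameter of $P\cup S$. Then every plan of size $K$ has excess
\[
 \Omega\left(\frac{a^{d+1}}{D^2}\Bigl(\frac{a^d}{DK}\Bigr)^{2/(d-1)}\right).
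\]
Hence, for fixed $P$ and $S$, a plan with excess at most $\eps$ has size $\Omega(\eps^{-(d-1)/2})$.
\end{theorem}
\begin{proof}
Let $B_1$ and $B_2$ be the closed balls of radius $a$ and $2a$ concentric with the given ball. Let $G$ be the set of points of $B_2$ that are the midpoint of a tight segment of length $2a$. This set is compact. By Lemma~\ref{lem:parallel}, the direction $e(z)$ of that segment is determined by $z\in G$, and the map $z\mapsto z+ae(z)$ is $2$-Lipschitz. Almost every point of $B_1$ is the end of a tight segment that starts in $P$. Such a segment has length at least $2a$, so its end is in the image of the map. It follows that $\vol(G)\ge2^{-d}\vol(B_1)=\Omega(a^d)$.

For $x\in P$ and $z\in G$, let $h(x,z)$ be the distance from $x$ to the line through $z$ with direction $e(z)$. We have $u(x)\ge u(z)+a-|z+ae(z)-x|$. So Lemma~\ref{lem:bend}, with $v=z-x$ and $a\le D$, gives
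\[
 |x-z|-u(z)+u(x)\ \ge\ |v|+a-|v+ae(z)|\ \ge\ \frac{a}{4D^2}\,h(x,z)^2 .
\]
Consider a plan with shipments $(\alpha_i\otimes\beta_i)/m_i$ for $i=1,\dots,K$. Choose $z_i\in G$ to minimise $\int h(x,z_i)^2\dd\alpha_i(x)$, and let $h(x)=\min_ih(x,z_i)$. Restricting~\eqref{eq:excess} to $z\in G$, we see that the excess is at least
\[
 \frac a{4D^2}\int h(x)^2\dd\alpha(x),\qquad\text{where}\quad\alpha=\sum_i\frac{\beta_i(G)}{m_i}\,\alpha_i .
\]
The measure $\alpha$ lies on $P$ and has density at most one. As $G$ is disjoint from $P$, all of its mass arrives by shipments, so $\alpha$ has mass $\sum_i\beta_i(G)=\vol(G)$.

The points of $P$ with $h(x)\le\delta$ lie within distance $\delta$ of $K$ lines, so they have volume $O(KD\delta^{d-1})$. This is at most $\vol(G)/2$ for some $\delta=\Omega((a^d/(DK))^{1/(d-1)})$. The integral is then at least $\delta^2\vol(G)/2$, which gives the bound.
\end{proof}

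\section{Triangles to triangles}\label{sec:triangles}
Now let $P$ and $S$ be solids in the plane, with $n$ triangles in total. Let $E$ be the connected set formed by the triangle edges and a minimum spanning tree of their vertices. Let $L$ be the sum of the perimeters and the length of the tree. Our algorithm works at unit resolution, and finds a plan with excess $O(L\log^2L)$ in $O(n\log n)+L^{1+o(1)}$ time. We reach any other accuracy by scaling the input, and we may assume that $L\ge4$. The notation $\Ot$ hides polylogarithmic factors.

The approach is as follows. We force all mass through $\Ot(L)$ portals, which gives a dual problem with one weight per portal. For given weights, we cut the input into $\Ot(L)$ tiles and build a network of size $\Ot(L)$ that approximates the reduced costs within a constant factor. A minimum cost flow in this network gives new weights, which close a constant fraction of the gap to the optimum.

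We work on a real RAM with rounding, square roots and logarithms; the logarithms are used for integrals over regions bounded by hyperbolic arcs. We use two known algorithms. The additively weighted Voronoi diagram of $k$ points consists of $O(k)$ straight or hyperbolic arcs and can be built in $O(k\log k)$ time~\cite{fortune}; standard point location then answers queries in $O(\log k)$ time. In a network with $k$ arcs, and with integer supplies and costs bounded by $U$, a minimum cost flow can be found in $k^{1+o(1)}\log^2U$ time with high probability~\cite{chen}. Shortest path distances in its residual graph can be found within the same bound~\cite{bnw}.

\subsection{Routing through portals}
We build a quadtree whose root has a corner at the origin, contains $E$ (after a translation), and has as side length a power of two in $[L,2L)$. A square of side $r$ is split if $r>1$ and its distance to $E$ is at most $50r$. As $E$ is connected, it can be covered by $O(L/r)$ disks of radius $r$ for each $r\le2L$. Every square of side $r$ in the tree is within distance $O(r)$ of $E$, so there are $O(L/r)$ of them. The side lengths of all leaves therefore sum to $O(L\log L)$.

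A leaf $Q$ is a \emph{source} if $\area(P\cap Q)>\area(S\cap Q)$, and a \emph{sink} if the reverse inequality holds. We spread the absolute difference of the two areas evenly over $Q$. This gives a measure $\mu$ on the sources and a measure $\nu$ on the sinks, of equal mass and of density at most one. If a source has side $r\ge2$, all points within distance $50r$ of it lie in $P\setminus S$, and symmetrically for a sink. So the averaging affects only the $O(L)$ unit leaves. By duality, the EMD between $\mu$ and $\nu$ is $|\eta^*|\pm O(L)$.

We will compute shipments from $\mu$ to $\nu$ that never subdivide a unit leaf. They are turned into a plan from $P$ to $S$ as follows. Mass taken from a unit leaf $Q$ is taken evenly from $P\cap Q$ instead, and mass delivered to it is spread evenly over $S\cap Q$. One more shipment per unit leaf moves what is left of $P\cap Q$ to what is left of $S\cap Q$. Larger leaves inside $P\cap S$ stay in place. This adds $O(L)$ to both the size and the cost. If $\mu=0$ we are done, so assume that it is not.

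A \emph{wall} is an edge of the square grid of side $\rho$, where $1\le\rho\le2L$ is a power of two. A source or sink of side $r$ \emph{sees} a wall of length $\rho$ if $\rho\ge r$, their distance is at most $32\rho$, and, when $r\ge2$, their distance is at least $10r$. On each wall that is seen by some leaf, we place a \emph{portal} at every integer point; different walls have different portals, even where they overlap. A leaf sees the portals on the walls that it sees. Each leaf sees $O(\log L)$ walls. A wall of length $\rho$ with portals is within distance $O(\rho)$ of $E$, so there are $O(L/\rho)$ such walls, and $O(L\log L)$ portals in total.

\begin{lemma}\label{lem:snap}
Let $x$ lie in a source of side $r$, and $z$ in a sink. Some portal $q$ seen by both leaves satisfies $|x-q|+|q-z|\le|x-z|+O(1/r)$.
\end{lemma}
\begin{proof}
Let $\ell=|x-z|$, and let $R$ be the larger of the two side lengths. The source contains a point of $P\setminus S$, and the sink a point of $S\setminus P$. So if $R\ge2$, then $\ell\ge50R-\sqrt2R\ge48R$.

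If $\ell<16$, both leaves are unit squares, and we take a portal on an edge of the source. Otherwise, let $\rho$ be the power of two with $\ell/32<\rho\le\ell/16$, and note that $\rho\ge R$. The square of the $\rho$-grid that contains the midpoint of $xz$ has diameter less than $\ell/10$. So $xz$ meets one of its edges at a point $p$ at distance at least $0.4\ell$ from both $x$ and $z$. The distance from this wall to either leaf is at most $\ell\le32\rho$. If $R\ge2$, it is also at least $0.4\ell-\rho-\sqrt2R\ge0.3\ell\ge10R$. Both leaves therefore see the wall. It has a portal within distance $1/2$ of $p$, and by Lemma~\ref{lem:detour} the detour is at most $1/\ell\le1/r$.
\end{proof}

A \emph{routing} is a measure on triples $(x,q,z)$ such that $x$ is distributed as $\mu$, $z$ is distributed as $\nu$, and $q$ is a portal seen by the leaves of both $x$ and $z$. Its cost is the integral of $|x-q|+|q-z|$. Let $\OPT$ be the infimum of these costs. Dropping the portals turns a routing into a plan from $\mu$ to $\nu$ that costs no more. Conversely, applying Lemma~\ref{lem:snap} to an optimal plan from $\mu$ to $\nu$ adds $O(r)$ for each source of side $r$. Hence
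\begin{equation}\label{eq:opt}
 \OPT=|\eta^*|\pm O(L\log L).
\end{equation}

We now give each portal $q$ a real weight $y_q$. For a leaf $Q$ that sees $q$, let $F_q(x)=|x-q|-y_q$ if $Q$ is a source, and $F_q(x)=|x-q|+y_q$ if $Q$ is a sink. Let $\varphi_Q$ be the minimum of the $F_q$ over the portals seen by $Q$; this is a $1$-Lipschitz function on the whole plane. For $x\in Q$ we write $\varphi(x)=\varphi_Q(x)$, and we define the \emph{slack} and the \emph{dual value} as
\[
 s(x,q)=F_q(x)-\varphi(x)\ge0,\qquad\Phi(y)=\int\varphi\dd\mu+\int\varphi\dd\nu .
\]
The weight $y_q$ cancels along each triple. So the cost of any routing is $\Phi(y)$ plus its total slack, that is, plus the integral of $s(x,q)+s(z,q)$. In particular, $\Phi(y)\le\OPT$.

\subsection{Cutting the leaves into tiles}
The next lemma lets us replace a leaf of area $r^2$ by only $\Ot(r)$ points. The tiles are too long to preserve distances, but they do preserve slacks up to a constant factor.

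\begin{lemma}\label{lem:tiles}
For any weights $y$, a source or sink $Q$ of side $r$ can be partitioned into $O(r\log2r)$ tiles $T$, each with a tolerance $\tau_T$, such that $\tau_T\area(T)=O(1)$ and
\[
 s(x',q)\le8s(x,q)+\tau_T
\]
for all $x,x'\in T$ and all portals $q$ seen by $Q$. The tiles and their areas can be computed in $\Ot(r)$ time, given the value of $\varphi_Q$ and a minimising portal at $O(r)$ points.
\end{lemma}
\begin{proof}
The slack is $2$-Lipschitz in $x$, so a unit leaf can be a single tile with tolerance $3$. Let $r\ge2$, and write $\varphi$ for $\varphi_Q$ throughout. Let $Q^+$ be the square of side $3r$ concentric with $Q$. All portals seen by $Q$ are at distance at least $8r$ from $Q^+$. We take the $12r$ integer points $p$ on the boundary of $Q^+$ as sites, and build the Voronoi diagram of the functions $|x-p|+\varphi(p)$.

For $x\in Q$, the segment to its minimising portal $q$ crosses the boundary of $Q^+$ at distance at least $r$ from both ends, and within distance $1/2$ of some site $p'$. By Lemma~\ref{lem:detour}, $|x-p'|+\varphi(p')\le|x-p'|+F_q(p')\le\varphi(x)+1/r$. Now let $V$ be the part of $Q$ in the closed Voronoi cell of a site $p$. Then
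\begin{equation}\label{eq:cell}
 |x-p|-1/r\ \le\ \varphi(x)-\varphi(p)\ \le\ |x-p|\qquad\text{for }x\in V.
\end{equation}

We first show that $V$ is thin. Let $e$ be the unit vector pointing from the minimising portal of $p$ towards $p$. We use coordinates $x=(t,h)$ with origin $p$ and first axis $e$. As $\varphi(p-re)\le\varphi(p)-r$, we have $\varphi(x)-\varphi(p)\le|x+re|-r$. With~\eqref{eq:cell} this gives $|x|+r-|x+re|\le1/r$ on $V$. Since $|x|\le3r$, Lemma~\ref{lem:bend} yields $|x|-t\le4/r$ and $h^2\le24$. So on $V$ we have
\begin{equation}\label{eq:affine}
 |h|\le5\qquad\text{and}\qquad|\varphi(x)-\varphi(p)-t|\le4/r .
\end{equation}

Let $x^*=(t^*,h^*)$ be a point of $V$ with the largest first coordinate. We cut $V$ into one tile where $t^*-t<1$, and one tile where $k\le t^*-t<2k$ for each $k=1,2,4,\dots,r$. The first tile has diameter less than $11$, so it can have tolerance $22$. The tile $T$ for a given $k$ has area at most $10k$, so it remains to show that it has tolerance $O(1/k)$.

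Fix $x\in T$ and a portal $q$. Let $(\cos\theta,\sin\theta)$ be the direction of $x-q$, and let $\kappa=1-\cos\theta$, so that $\sin^2\theta\le2\kappa$. Take any $v=(v_1,v_2)$ with $x+v\in V$; then $|v|\le\sqrt2r$ and $|v_2|\le10$. The components of $x+v-q$ along and across $x-q$ are
\[
 A=|x-q|+v_1\cos\theta+v_2\sin\theta\ge8r\qquad\text{and}\qquad B=v_2\cos\theta-v_1\sin\theta .
\]
Hence $|x+v-q|\le A+B^2/(16r)$. Using $k\le r$, we also have
\[
 \frac{B^2}{16r}\le\frac{200+4\kappa v_1^2}{16r}\le\frac{13}k+\frac{\kappa|v_1|}2
 \qquad\text{and}\qquad
 v_2\sin\theta\le10\sqrt{2\kappa}\le\frac{\kappa k}4+\frac{200}k .
\]
By~\eqref{eq:affine}, $\varphi(x+v)-\varphi(x)\ge v_1-8/k$. Together these give
\begin{equation}\label{eq:step}
 s(x+v,q)\le s(x,q)-\kappa v_1+\frac{\kappa|v_1|}2+\frac{\kappa k}4+\frac{221}k .
\end{equation}
We apply~\eqref{eq:step} twice. For $x+v=x^*$ we have $v_1\ge k$, and the left-hand side is non-negative, so $\kappa k/4\le s(x,q)+221/k$. For $x+v=x'\in T$ we have $|v_1|\le k$, so
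\[
 s(x',q)\le s(x,q)+\frac{7\kappa k}4+\frac{221}k\le8s(x,q)+\frac{1768}k .
\]

The diagram clipped to $Q$ has $O(r)$ arcs. Each cell is cut by $O(\log r)$ lines, and a line crosses an arc at most twice. This gives the bounds on the number of tiles and on the time.
\end{proof}

Let $\Lambda=L\log^2L$. There are $O(\Lambda)$ tiles in total. We choose any point $c_T$ in each tile $T$, and write $m_T$ for the mass of $T$ under $\mu$ or $\nu$. As the densities are at most one,
\begin{equation}\label{eq:tolerance}
 \sum_Tm_T\tau_T=O(\Lambda).
\end{equation}

\subsection{A sparse network}
We cannot afford an arc for every pair of a tile and a portal, so we group the pairs of small slack into blocks. A \emph{block} is a product $A'\times B'$ of two sets, and its size is $|A'|+|B'|$.

\begin{lemma}\label{lem:blocks}
Let $A$ be a set of points in the plane with weights $a(x)$, and $B$ a set of points on a line with weights $b(q)$. Suppose that $s(x,q)=|x-q|+a(x)+b(q)$ is non-negative on $A\times B$, and let $\sigma>0$. In $\Ot(|A|+|B|)$ time we can find blocks in $A\times B$ of total size $\Ot(|A|+|B|)$ that cover every pair with $s\le\sigma$ and no pair with $s>5\sigma$.
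\end{lemma}
\begin{proof}
By reflection, we may assume that $A$ lies on or above the line. Assume first that $|b(q)-b(q')|<|q-q'|$ for all $q\ne q'$. In this case we prove the lemma with $2\sigma$ in place of $5\sigma$.

Let $\psi(p)=\min_{q\in B}(|p-q|+b(q))$. A \emph{spoke} is a segment directed from a point $o$ to a point of $B$ that attains $\psi(o)$. Along a spoke, $\psi$ decreases at unit speed. For $p$ on a spoke, define
\[
 f_x(p)=|x-p|+\psi(p)+a(x)\qquad\text{and}\qquad g_q(p)=|p-q|+b(q)-\psi(p).
\]
We have $f_x(p)\ge\psi(x)+a(x)\ge0$ and $g_q(p)\ge0$. Moreover, $f_x(p)+g_q(p)\ge s(x,q)$, with equality if $p$ lies on the segment $xq$. Along the spoke, $f_x$ is non-increasing and $g_q$ is non-decreasing. Let $t_x$ be the first position where $f_x\le\sigma$, and $t_q$ the last position where $g_q\le\sigma$, ignoring points for which there is none. Each is found in constant time. If $xq$ meets the spoke and $s(x,q)\le\sigma$, then $t_x\le t_q$. Conversely, $t_x\le t_q$ implies $s(x,q)\le2\sigma$.

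We sort the positions, with points of $A$ first in case of ties, and build a balanced binary tree on them. Each node gives one block, formed by the points of $A$ in its left subtree and the points of $B$ in its right subtree. These blocks have near-linear total size and cover exactly the pairs with $t_x\le t_q$. This handles all pairs whose segment meets the spoke.

We now find at most three spokes that separate $B$ in a balanced way. If $|B|\le2$, we just list the pairs. Otherwise, split $B$ into consecutive groups $B_1,B_2,B_3$ whose sizes differ by at most one. Let $C_i$ be the closed set on which $\psi$ is attained in $B_i$. Take a triangle above the line, with its base on the line, that contains $A\cup B$. Let $v_1$ and $v_3$ be the left and right ends of the base, and let $v_2\in B_2$. By our assumption on $b$, at a point of the line the minimum can only be attained by the nearest point of $B$ on either side. So $v_i\in C_i$, the segment $v_1v_2$ lies in $C_1\cup C_2$, and the segment $v_2v_3$ lies in $C_2\cup C_3$.

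If $C_2$ contains a point $o$ on one of the two upper sides, the spoke from $o$ to $B_2$ cuts the triangle into two parts. Otherwise, the upper sides lie in $C_1\cup C_3$. The closed sets $C_i$ then cover the triangle, and each boundary arc between $v_i$ and $v_j$ lies in $C_i\cup C_j$. By the Knaster--Kuratowski--Mazurkiewicz lemma~\cite{kkm}, three such sets have a common point $o$ in the triangle. This point is not on the line, and its spokes to $B_1$, $B_2$ and $B_3$ cut the half-plane into three parts. In both cases $o$ can be read off from the weighted Voronoi diagram of $B$, and each part misses one of the three groups.

We handle the spokes as above, discard the points on them, and recurse in each part. A pair that does not end up in a single part has a segment that meets a spoke. The recursion has depth $O(\log|B|)$, and the subproblems at each depth are disjoint. This proves the special case.

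For general weights, let $\hat b(q)=\min_{q'\in B}(|q-q'|+b(q'))\le b(q)$, which we compute by two sweeps along the line. This function is $1$-Lipschitz. By the triangle inequality, $s$ stays non-negative when $b$ is replaced by $\hat b$. So a point with $b(q)-\hat b(q)>\sigma$ is in no pair with $s\le\sigma$, and we discard it. On the remaining points we use $b'=\hat b+\delta(\max\hat b-\hat b)$, where $0<\delta<1$ is so small that $b'\le\hat b+\sigma$. The weights $b'$ satisfy our assumption, keep $s$ non-negative, and change it by at most $\sigma$. The special case with threshold $2\sigma$ now gives the lemma.
\end{proof}

Our network has a node for each tile and for each portal. All slacks are bounded by some $\sigma_{\max}=O(L+\max_q|y_q|)$. We let $\sigma$ run through $1/L,2/L,4/L,\dots$, up to the first value that is at least $\sigma_{\max}$. For each $\sigma$ and each wall, we apply Lemma~\ref{lem:blocks} to the portals of the wall and the points $c_T$ of the source tiles whose leaf sees it, with $b(q)=-y_q$ and $a(c_T)=-\varphi(c_T)$. For each block we add a node, with arcs of cost $\sigma$ from its tiles and arcs of cost zero to its portals. We treat the sink tiles in the same way, with $b(q)=y_q$ and the arcs reversed. The arcs have unlimited capacity. The network has the following two properties.
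\begin{enumerate}
\item[(i)] If the leaf of $T$ sees $q$, some two-arc path between $T$ and $q$ costs at most $2s(c_T,q)+1/L$.
\item[(ii)] If a two-arc path between $T$ and $q$ costs $\sigma$, then the leaf of $T$ sees $q$ and $s(c_T,q)\le5\sigma$.
\end{enumerate}
By (i) and Lemma~\ref{lem:snap}, every source tile can reach every sink tile.

\subsection{Improving the weights}
One \emph{round} of the algorithm starts by building the tiles and the network for the current weights $y$. Let $H$ be the number of nodes times the largest value of $\sigma$. We round the masses $m_T$ down to multiples of a common unit, keeping total supply equal to total demand, and losing at most $1/H$ in total. We then compute a minimum cost flow from the source tiles to the sink tiles. Let $W$ be its cost.

Shortest path distances in the residual graph give a potential $\pi$ on the nodes with $|\pi|\le H$. It increases along each arc by at most the cost of the arc, with equality on arcs that carry flow. Accounting for the rounding, we get
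\begin{equation}\label{eq:dual}
 \sum_{\text{sink tiles }T}m_T\pi(T)-\sum_{\text{source tiles }T}m_T\pi(T)\ \ge\ W-1 .
\end{equation}
The round ends by setting $y'_q=y_q+\pi(q)/16$.

\begin{lemma}\label{lem:progress}
$\Phi(y')\ge\Phi(y)+W/16-O(\Lambda)$.
\end{lemma}
\begin{proof}
Let $x$ lie in a source tile $T$, and let $q$ be seen by its leaf. By (i) and Lemma~\ref{lem:tiles},
\[
 \pi(q)-\pi(T)\le2s(c_T,q)+1/L\le16s(x,q)+2\tau_T+1/L .
\]
So $\varphi(x)$ changes by $\min_q\bigl(s(x,q)-\pi(q)/16\bigr)\ge(-\pi(T)-2\tau_T-1/L)/16$. By the same argument, $\varphi$ changes by at least $(\pi(T)-2\tau_T-1/L)/16$ on a sink tile $T$. Now integrate, and use~\eqref{eq:tolerance}, \eqref{eq:dual} and the fact that the total mass is $O(L^2)$.
\end{proof}

\begin{lemma}\label{lem:routing}
The flow gives a routing of cost at most $\Phi(y)+40W+O(\Lambda)$. Without its portals, this routing is a sum of shipments between tiles, and their number is linear in the size of the network.
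\end{lemma}
\begin{proof}
The network is acyclic, so the flow decomposes into at most one path per arc. Each path has four arcs, and leads from a source tile $T$ through a portal $q$ to a sink tile $T'$. We take its mass evenly from $T$, send it through $q$, and spread it evenly over $T'$. If the path costs $\sigma+\sigma'$, then by (ii) and Lemma~\ref{lem:tiles} the slack per unit of mass is at most $40(\sigma+\sigma')+\tau_T+\tau_{T'}$. By~\eqref{eq:tolerance}, this sums to $40W+O(\Lambda)$.

We match the mass lost in rounding greedily, using at most one more shipment per tile, and send it through any common portals. Its total slack is at most $2\sigma_{\max}/H\le2$.
\end{proof}

We can now bound the error of the algorithm.

\begin{theorem}\label{thm:error}
Starting from $y=0$, after $O(\log L)$ rounds we have $\Phi(y)=|\eta^*|\pm O(\Lambda)$, and the next round gives a plan from $P$ to $S$ with excess $O(\Lambda)$.
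\end{theorem}
\begin{proof}
Let $g=\OPT-\Phi(y)$ and $g'=\OPT-\Phi(y')$; both are non-negative. Lemma~\ref{lem:routing} gives $g\le40W+O(\Lambda)$, and Lemma~\ref{lem:progress} gives $g'\le g-W/16+O(\Lambda)$. Therefore
\[
 g'\le\Bigl(1-\frac1{640}\Bigr)g+O(\Lambda)\qquad\text{and}\qquad W\le16g+O(\Lambda).
\]
Initially $g\le\OPT=O(L^3)$. So after $O(\log L)$ rounds we have $g=O(\Lambda)$, and in the next round $W=O(\Lambda)$. The routing of that round costs at most $\OPT+O(\Lambda)$. We drop the portals and convert it into a plan from $P$ to $S$, which adds $O(L)$. Both claims now follow from~\eqref{eq:opt}.
\end{proof}

\subsection{Running time analysis}
The spanning tree takes $O(n\log n)$ time. We cut the segments of $E$ at the lines of the unit grid into $O(n+L)$ pieces. This identifies the unit squares that meet $E$, from which we obtain the quadtree and the walls level by level in $\Ot(L)$ time. The area of $P$ in a unit square is a signed sum, over the pieces of its triangle edges in that column, of the area of the square below the piece. After sorting each column and taking prefix sums, we can find this area in logarithmic time, and the same holds for $S$. For a larger leaf, it suffices to query one of its unit squares. The preprocessing therefore takes $O(n\log n)+\Ot(L)$ time.

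In each round we build the weighted Voronoi diagrams of the portals of every wall, for both signs of $y$. As a leaf sees $O(\log L)$ walls, we can then evaluate $\varphi_Q$ in $O(\log^2L)$ time, and we obtain all tiles in $\Ot(L)$ time. Each tile takes part in $O(\log L)$ applications of Lemma~\ref{lem:blocks} for each $\sigma$, and each portal in two. So the network has size $\Ot(L)\cdot\log\sigma_{\max}$.

A round changes each weight by at most $H$, so it multiplies $\sigma_{\max}$ by $L^{O(1)}$. Over $O(\log L)$ rounds, $\log\sigma_{\max}$ therefore stays in $O(\log^2L)$. It follows that every network has size $\Ot(L)$, and that its costs and rounded supplies can be scaled to integers of $O(\log^2L)$ bits. Each round thus takes $L^{1+o(1)}$ time.

Finally, we evaluate $\Phi(y)$ by integrating the affine function of~\eqref{eq:affine} over each cell $V$, and by using $\varphi(c_T)$ on unit leaves. The error is $O(r)$ for a leaf of side $r$, so $O(L\log L)$ in total. Scaling the input now gives our main algorithmic result.

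\begin{theorem}\label{thm:algorithm}
Let $P$ and $S$ be solids of equal area in the plane, consisting of $n$ triangles in total. Let $L$ be the sum of the perimeters of the triangles and the length of a minimum spanning tree of their vertices. Let $\eps>0$ and $N=2+L^{3/2}/\sqrt\eps$. With high probability, in $O(n\log n)+N^{1+o(1)}$ time we can compute a plan of size $\Ot(N)$ and cost at most $|\eta^*|+\eps$, and a number within $\eps$ of $|\eta^*|$.
\end{theorem}
\begin{proof}
Scale the input so that $L$ becomes $L'$, which multiplies all costs by $(L'/L)^3$. In the original units, the error in Theorem~\ref{thm:error} is $O(L^3\log^2L'/L'^2)$. This is at most $\eps$ for some $L'=O(N\log N)$.
\end{proof}

The same algorithm gives a purely multiplicative guarantee.

\begin{corollary}
Let $M=\area(P\setminus S)>0$ and $0<\eps\le1$. With high probability, a plan of cost at most $(1+\eps)|\eta^*|$ can be computed in $\bigl(n+L^2/(M\sqrt\eps)\bigr)^{1+o(1)}$ time.
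\end{corollary}
\begin{proof}
For $t\le L$, the points within distance $t$ of $E$ have area $O(Lt)$. In $\eta^*$, all the mass of $P\setminus S$ crosses $E$, so half of it travels a distance of $\Omega(M/L)$. Hence $|\eta^*|=\Omega(M^2/L)$.

We apply Theorem~\ref{thm:algorithm} with additive errors $\delta=L^3,L^3/4,L^3/16,\dots$, until the estimate of the distance is at least $\delta+\delta/\eps$. At that point $\delta\le\eps|\eta^*|$, so the plan is good enough. The test succeeds as soon as $\delta\le\eps|\eta^*|/3$, so the last $\delta$ is $\Omega(\eps M^2/L)$.
\end{proof}

\section{Conclusion}
Between any two distinct solids in $\R^d$, a plan with excess $\eps$ needs $\Theta(\eps^{-(d-1)/2})$ shipments, and in the plane such a plan can be found in nearly the time needed to write it down.

The upper bound relies on the objects being full-dimensional. Consider two unit segments that form opposite sides of a rectangle of height $\eps$, so that their EMD is $\eps$. A shipment of mass $m$ costs at least $m^2/4$, as it must gather its mass along a line. So $K$ shipments cost at least $1/(4K)$, and excess $\eps$ requires size $\Omega(1/\eps)$ for this pair.

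Three questions remain. Our lower bound concerns plans made of shipments, and does not rule out computing the distance alone in less time. Our running time depends on the diameter of the input through $L$, which that of~\cite{source} does not, and we do not know whether this can be avoided with the same exponent. Finally, the only matching algorithm we have is planar: can a plan in $\R^d$ be found in $\eps^{-(d-1)/2-o(1)}$ time for $d\ge3$?

\end{document}
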